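# Consistency of Center-Outward Quantile Regression: an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Barrio, González-Sanz and Hallin (2022) proved that their empirical center-outward regression quantiles, regions, and contours are consistent for every distribution of the data and every consistent sequence of weights. We give a short, self-contained proof of that theorem in its full generality. It rests on two elementary lemmas, one comparing two convex potentials at two identically distributed points, the other summing a monotonicity inequality along a segment. It uses no uniqueness or stability theorem for optimal transport and no theory of set convergence. Uniform consistency and the convergence of coverage probabilities follow, the latter under absolute continuity alone.

## 1. Introduction

### 1.1. Consistent quantile regression, from one output to several

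Regression quantiles (Koenker and Bassett, 1978) describe how the whole law of a scalar response varies with covariates. Stone (1977) showed that conditional quantiles can be estimated by local averaging under almost no assumptions. For vectors, Chernozhukov et al. (2017) and Hallin et al. (2021) replace the increasing quantile function by the gradient of a convex function on the unit ball.

Del Barrio, González-Sanz and Hallin (2022), henceforth BGH, combine these ideas. They estimate the conditional law with Stone's weights, transport a grid optimally onto the estimate, and interpolate. Their main result, Theorem 3.2, asserts that this procedure is consistent.

The difficulty of that theorem lies in its generality. The response may have atoms, so that the limit is set-valued. It may have no moments, so that the limiting transport cost is infinite. The proof in BGH has four components:

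1. a covering and truncation argument, which gives convergence of the estimated conditional law in the bounded Lipschitz metric;
2. the uniqueness of cyclically monotone couplings, which McCann (1995) obtains by refining a geometric argument of Aleksandrov;
3. the proof of Theorem 2.8 of del Barrio and Loubes (2019), for the convergence of potentials and the graphical convergence of subdifferentials;
4. a theorem of Bagh and Wets (1996) on set-valued maps, followed by another covering argument.

The closest later work is Segers (2022), which provides the most direct alternative route we know. His stability theorem can replace components 3 and 4. Its proof, however, develops the Fell topology on maximal monotone maps, and component 2 is still needed to verify its uniqueness hypothesis. It also concerns maps whose graphs contain the support of the transport plan. The BGH estimator is not such a map when a gridpoint splits its mass.

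The proof given here needs none of the four components. Since the grid lies in the unit ball, the dual of the finite transport problem provides 1-Lipschitz potentials. Let $\chi$ be a limit of these potentials, and let $(U,W)$ be distributed as a limit of the plans. Let $Z$ be the true quantile at $U$, and $\psi$ the conjugate of the true potential. Convexity gives

$$\chi(W)-\chi(Z)\le\langle U,W-Z\rangle\le\psi(W)-\psi(Z).$$

The random variables $(\psi-\chi)(W)$ and $(\psi-\chi)(Z)$ are therefore ordered. They also have the same law, so they are equal, whether or not they are integrable. This forces $W=Z$. A single monotonicity lemma then carries the convergence from the plan to the gridpoints, and from the gridpoints to the whole ball.

### 1.2. Outline of the paper

Section 2 fixes notation and recalls the population objects. Section 3 describes the estimator and states the results, numbered as in the April 2022 arXiv version of BGH, to which all our comparisons refer. Section 4 records the origin of the ideas used. All proofs are in the Appendix.

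## 2. Population center-outward quantile regression

### 2.1. Notation

Write $\mathbb S_d$, $\overline{\mathbb S}_d$ and $\mathcal S_{d-1}$ for the open unit ball, closed unit ball and unit sphere of $\mathbb R^d$. Weak convergence is denoted by $\Rightarrow$ and push-forward by $\#$. The spherical uniform law $\mathrm U_d$ is that of a uniform direction multiplied by an independent radius, uniform on $[0,1]$. It has the same null sets as Lebesgue measure on $\mathbb S_d$, and "a.e." refers to either.

A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if $\langle y-z,u-v\rangle\ge0$ for all $(u,y),(v,z)\in\Gamma$. For a real convex function $f$ on an open convex set $O$, put

$$\partial f(u)=\{y:\ f(v)\ge f(u)+\langle y,v-u\rangle\text{ for all }v\in O\}.$$

Adding two such inequalities shows that the graph of $\partial f$ is monotone, and so is its transpose.

Besides finite linear programming duality and the theorems of Prokhorov and Arzelà–Ascoli, the main proof uses two textbook facts.

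**(F1)** Such an $f$ is continuous, $\partial f(u)$ is never empty, and $\partial f(v)=\{\nabla f(v)\}$ for Lebesgue-almost every $v\in O$ (Rockafellar, 1970, Theorems 10.1, 23.4, 25.1 and 25.5).

**(F2)** If $\rho_k\Rightarrow\rho$ and $\rho_k(A_k)=1$, then every point of $\operatorname{supp}\rho$ is the limit of a sequence $a_k\in A_k$. Indeed, by the portmanteau theorem, each open ball around that point eventually has positive $\rho_k$-mass.

### 2.2. Conditional quantile maps, regions, and contours

A *potential* of a probability measure $\mathrm P$ on $\mathbb R^d$ is a convex function $\varphi:\mathbb S_d\to\mathbb R$ with $\nabla\varphi\#\mathrm U_d=\mathrm P$. The definition below presupposes that every $\mathrm P$ has one (McCann, 1995). Our proofs apply to any choice of potential and do not assume its uniqueness.

**Definition 2.1.** Let $(X,Y)$ take values in $\mathbb R^m\times\mathbb R^d$, and let $\varphi_x$ be a potential of the conditional law $\mathrm P_{Y|X=x}$. The *conditional center-outward quantile map* is $Q_\pm(u|x)=\partial\varphi_x(u)$. Put $Q_\pm(K|x)=\bigcup_{u\in K}Q_\pm(u|x)$. The *region* and *contour* of order $\tau\in(0,1)$ are

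$$\mathbb C_\pm(\tau|x)=Q_\pm(\tau\overline{\mathbb S}_d|x),\qquad \mathcal C_\pm(\tau|x)=Q_\pm(\tau\mathcal S_{d-1}|x).$$

The *conjugate* of a potential $\varphi$ is

$$\psi(y)=\sup_{u\in\mathbb S_d}\{\langle u,y\rangle-\varphi(u)\},\qquad y\in\mathbb R^d.\tag{2.1}$$

It is finite, because $\varphi$ has an affine minorant, and it is convex and 1-Lipschitz. By the definitions, $y\in\partial\varphi(u)$ if and only if $u$ attains this supremum, and in that case $u\in\partial\psi(y)$.

The following assumption plays no part in the main theorem.

**Assumption (R).** For $\mathrm P_X$-almost every $x$, the law $\mathrm P_{Y|X=x}$ has convex support and a density that is bounded away from zero and infinity on each bounded subset of that support.

Under (R), for $\mathrm P_X$-almost every $x$, the potential $\varphi_x$ is continuously differentiable on $\mathbb S_d\setminus\{0\}$ (del Barrio, González-Sanz and Hallin, 2020, Theorem 2.5, extending Figalli, 2018). As in BGH, this regularity result is what makes the limit in Theorem 3.3 single-valued. We use it nowhere else.

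## 3. Empirical center-outward quantile regression

### 3.1. The estimator

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.

*Step 1.* Take measurable weights $w_j^{(n)}(x)=w_j^{(n)}(x;X_1,\dots,X_n)\ge0$ with sum one, and set

$$\mathrm P^{(n)}_{w(x)}=\sum_{j=1}^n w^{(n)}_j(x)\,\delta_{Y_j}.$$

The weights are *consistent* (Stone, 1977) if

$$\mathrm E\Big|\sum_{j=1}^n w_j^{(n)}(X)V_j-\mathrm E(V|X)\Big|^r\longrightarrow0\tag{3.1}$$

whenever $(X,V),(X_1,V_1),\dots$ are i.i.d., $V$ is real, $r>1$, and $\mathrm E|V|^r<\infty$.

*Step 2.* For each $N$, take deterministic gridpoints $g_1,\dots,g_N\in\mathbb S_d$ such that $N^{-1}\sum_i\delta_{g_i}\Rightarrow\mathrm U_d$. Let $(\pi_{ij})$ minimize

$$\sum_{i,j}\tfrac12|Y_j-g_i|^2\pi_{ij}\quad\text{subject to}\quad\pi_{ij}\ge0,\quad\sum_j\pi_{ij}=\frac1N,\quad\sum_i\pi_{ij}=w_j^{(n)}(x).\tag{3.2}$$

Let $Q^{(n)}_{w,\pm}(\cdot|x):\mathbb S_d\to\mathbb R^d$ be any continuous map with monotone graph such that

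$$Q^{(n)}_{w,\pm}(g_i|x)\in\operatorname{conv}\{Y_j:\pi_{ij}>0\},\qquad i=1,\dots,N.\tag{3.3}$$

Its dependence on $N$ is left implicit. As for any estimator, its values are understood to be measurable in $x$ and the sample. The empirical region $\mathbb C^{(n)}_\pm(\tau|x)$ and contour $\mathcal C^{(n)}_\pm(\tau|x)$ are the images of $\tau\overline{\mathbb S}_d$ and $\tau\mathcal S_{d-1}$ under this map.

**Remark 3.1.** BGH use a particular grid, a particular point of the convex hull in (3.3), and a continuous cyclically monotone interpolation. Cyclically monotone sets are monotone, so their estimator is covered, as are the variants in their Remark 3.1.

### 3.2. Consistency of quantile maps, regions, and contours

The main theorem places no condition on the law of $(X,Y)$ or on the relative growth of $n$ and $N$.

**Theorem 3.2.** *Suppose the weights are consistent. For every nonempty compact $K\subset\mathbb S_d$ and every $\epsilon>0$,*

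$$\mathbb P\Big(Q^{(n)}_{w,\pm}(K|X)\not\subset Q_\pm(K|X)+\epsilon\mathbb S_d\Big)\longrightarrow0\qquad\text{as }n,N\to\infty.\tag{3.4}$$

*In particular, for all $u\in\mathbb S_d$ and $\tau\in(0,1)$,*

$$\mathbb P\big(Q^{(n)}_{w,\pm}(u|X)\notin Q_\pm(u|X)+\epsilon\mathbb S_d\big)\to0,$$

$$\mathbb P\big(\mathbb C^{(n)}_\pm(\tau|X)\not\subset\mathbb C_\pm(\tau|X)+\epsilon\mathbb S_d\big)\to0,\qquad\mathbb P\big(\mathcal C^{(n)}_\pm(\tau|X)\not\subset\mathcal C_\pm(\tau|X)+\epsilon\mathbb S_d\big)\to0.$$

The three special cases, $K=\{u\}$, $\tau\overline{\mathbb S}_d$ and $\tau\mathcal S_{d-1}$, are the assertions of BGH. (Their last one is misprinted with the empirical contour on both sides.)

Under (R), the conclusion takes the form of uniform convergence. Write $d_\infty$ for the Pompeiu–Hausdorff distance.

**Theorem 3.3.** *Suppose the weights are consistent and (R) holds. For every nonempty compact $K\subset\mathbb S_d\setminus\{0\}$ and every $\tau\in(0,1)$, both*

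$$\sup_{u\in K}\big|Q^{(n)}_{w,\pm}(u|X)-Q_\pm(u|X)\big|\qquad\text{and}\qquad d_\infty\big(\mathcal C^{(n)}_\pm(\tau|X),\mathcal C_\pm(\tau|X)\big)$$

*tend to zero in probability as $n,N\to\infty$.*

BGH state the next result under (R). The existence of a conditional density is enough.

**Corollary 3.4.** *Suppose the weights are consistent and $\mathrm P_{Y|X=x}$ is absolutely continuous for $\mathrm P_X$-almost every $x$. For every $\tau\in(0,1)$,*

$$\mathbb P\big(Y\in\mathbb C^{(n)}_\pm(\tau|X)\,\big|\,X\big)\longrightarrow\tau$$

*in probability as $n,N\to\infty$. The same holds if one also conditions on the sample.*

**Remark 3.5.** Suppose the weighted averages in (3.1) converge almost surely for bounded $V$, and $N=N(n)\to\infty$. The initial extraction of a subsequence in the proof is then unnecessary, and Theorems 3.2 and 3.3 hold in their almost sure forms.

## 4. Some concluding remarks

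### 4.1. Relation to the literature on the stability of optimal transport

The overall order of the argument, from marginals to plans to maps, is shared with BGH and Segers (2022). The individual devices have the following precedents.

- Taking weak limits of plans and using (F2) goes back at least to McCann (1995). Compactness of Lipschitz potentials is used by Chernozhukov et al. (2017) and Hallin et al. (2021).
- For integrable potentials, the comparison in Lemma A.1 is the classical duality argument for uniqueness (Brenier, 1991). Schachermayer and Teichmann (2009) truncate nonintegrable potentials to prove optimality. Our use of the arctangent is a variant of their device. Applied to a difference of potentials, it identifies the plan even when all costs are infinite.
- Lemma A.2 is a form of the monotonicity trick of Minty (1962). Related statements are Theorem 24.5 of Rockafellar (1970), Proposition 1.7.11 of Panaretos and Zemel (2020), and Lemmas 3.4 and 3.5 of Segers (2022).
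- The variational inequality in the proof of Corollary 3.4 is that of Hartman and Stampacchia (1966).

González-Sanz, Hallin and Yao (2025) extend the BGH estimator to time series and refer to the BGH argument for its consistency. They also study the measurability of set-valued conditional quantiles. Recent quantitative stability estimates, such as those of Wang and Wang (2026) for bounded targets, give rates but do not cover arbitrary laws.

### 4.2. Conclusions and limitations

Theorems 3.2 and 3.3 are due to BGH, and the contribution here is the proof. Two short lemmas replace components 2–4 of Section 1.1, and a countable family of test functions replaces component 1. The second use of Lemma A.2 also supplies the passage from the plan to the interpolant at an arbitrary point. For that passage, the original argument invokes an inclusion stated only at gridpoints.

The argument exploits the boundedness of the reference ball. It does not recover the full generality of Segers's theorem, and it gives no rates.

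## Appendix

### A.1. Proofs for Section 3

Let $\varphi$ be a potential of $\mathrm P$. Say that a sequence of sets $\Gamma_k\subset\mathbb R^d\times\mathbb R^d$ *tracks* $\nabla\varphi$ if, for a.e. $v\in\mathbb S_d$, there are points $(v_k,z_k)\in\Gamma_k$ converging to $(v,\nabla\varphi(v))$. This property passes to subsequences. The following two lemmas are proved in Section A.2.

**Lemma A.1.** *Let $\chi_k:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and put $\Gamma_k=\{(u,y):u\in\partial\chi_k(y)\}$. Let $\pi_k$ be probability measures with $\pi_k(\Gamma_k)=1$, whose first and second marginals converge weakly to $\mathrm U_d$ and $\mathrm P$. Then $\pi_k\Rightarrow(\mathrm{Id},\nabla\varphi)\#\mathrm U_d$, and $(\Gamma_k)$ tracks $\nabla\varphi$.*

**Lemma A.2.** *Let $(\Gamma_k)$ be any sequence of monotone sets that tracks $\nabla\varphi$. If $(u_k,y_k)\in\Gamma_k$ and $u_k\to u\in\mathbb S_d$, then $(y_k)$ is bounded and all its cluster points lie in $\partial\varphi(u)$.*

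**Proof of Theorem 3.2.** Take any sequences $n_k,N_k\to\infty$. It suffices to prove (3.4) along some subsequence.

*Step 1: fixing the outcome.* Choose a countable family of continuous compactly supported functions on $\mathbb R^d$, uniformly dense among all such functions. For each member $f$, condition (3.1) with $V=f(Y)$ gives

$$\int f\,d\mathrm P^{(n_k)}_{w(X)}\longrightarrow\int f\,d\mathrm P_{Y|X}\quad\text{in probability.}$$

Pass to a diagonal subsequence along which all these limits hold almost surely. Vague convergence of probability measures to a probability measure is weak convergence, so $\mathrm P^{(n_k)}_{w(X)}\Rightarrow\mathrm P_{Y|X}$ almost surely.

Fix an outcome for which this holds. Write $\mathrm P$ for the limit, $\varphi$ for its potential, $Q_k$ for the estimator at $X$, and $\pi_k=\sum_{i,j}\pi_{ij}\delta_{(g_i,Y_j)}$ for the corresponding plan.

*Step 2: the dual program.* Since the marginals are fixed, (3.2) amounts to maximizing $\sum_{i,j}\langle g_i,Y_j\rangle\pi_{ij}$. Linear programming duality gives reals $a_i,b_j$ with $a_i+b_j\ge\langle g_i,Y_j\rangle$ for all $i,j$, and with equality when $\pi_{ij}>0$. The function

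$$\chi_k(y)=\max_i\{\langle g_i,y\rangle-a_i\}$$

is convex and 1-Lipschitz. Let $\Gamma_k$ be the associated monotone set of Lemma A.1.

The set $A_i$ of points $y$ at which index $i$ attains the maximum is convex, and $\{g_i\}\times A_i\subset\Gamma_k$. If $\pi_{ij}>0$, then $\langle g_i,Y_j\rangle-a_i=b_j\ge\chi_k(Y_j)$, so $Y_j\in A_i$. By (3.3), $Q_k(g_i)\in A_i$ as well. Thus

$$\pi_k(\Gamma_k)=1\qquad\text{and}\qquad(g_i,Q_k(g_i))\in\Gamma_k\ \text{ for all }i.\tag{A.1}$$

By Lemma A.1, $(\Gamma_k)$ tracks $\nabla\varphi$.

*Step 3: the grid, then the ball.* Let $v\in\mathbb S_d$ satisfy $\partial\varphi(v)=\{\nabla\varphi(v)\}$, as a.e. $v$ does. By (F2) there are gridpoints $v_k\to v$. By (A.1) and Lemma A.2, $Q_k(v_k)\to\nabla\varphi(v)$. Hence the graphs of the $Q_k$ also track $\nabla\varphi$. They are monotone, so Lemma A.2 applies to them too. Along any subsequence, therefore,

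$$u_k\to u\in\mathbb S_d\quad\text{implies that}\quad(Q_k(u_k))\text{ is bounded, with all cluster points in }\partial\varphi(u).\tag{A.2}$$

Suppose that, for infinitely many $k$, some $u_k\in K$ had $Q_k(u_k)\notin\partial\varphi(K)+\epsilon\mathbb S_d$. A subsequence of these $u_k$ would converge in $K$, contradicting (A.2). So the indicator of the event in (3.4) tends to zero almost surely along the subsequence of Step 1. Dominated convergence completes the proof. ∎

**Proof of Theorem 3.3.** Keep the subsequence and outcome of Step 1, discarding the null set on which $\varphi$ is not continuously differentiable on $\mathbb S_d\setminus\{0\}$. If $\sup_K|Q_k-\nabla\varphi|$ did not tend to zero, there would be $\epsilon>0$ and, along a subsequence, points $u_k\to u$ in $K$ with $|Q_k(u_k)-\nabla\varphi(u_k)|\ge\epsilon$. But both terms tend to $\nabla\varphi(u)$, by (A.2) and by continuity.

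Every sequence $(n_k,N_k)$ thus has a subsequence along which the supremum tends to zero almost surely. This gives convergence in probability. The distance between the contours is at most the supremum for $K=\tau\mathcal S_{d-1}$. ∎

**Proof of Corollary 3.4.** Keep the setting of Step 1, now with $\mathrm P$ absolutely continuous, and put $K=\tau\overline{\mathbb S}_d$. By (F1), $\partial\psi$ is a singleton $\mathrm P$-almost everywhere. So, for a.e. $v$, the point $y=\nabla\varphi(v)$ has $v$ as its only maximizer in (2.1). Fix such a $v$. For $u\ne v$ and $z\in\partial\varphi(u)$,

$$\langle y,v-u\rangle>\varphi(v)-\varphi(u)\ge\langle z,v-u\rangle.\tag{A.3}$$

Suppose $|v|>\tau$. If $y\in Q_k(K)$ infinitely often, (A.2) gives $y\in\partial\varphi(u)$ for some $u\in K$. This contradicts (A.3), so $y\notin Q_k(K)$ eventually.

Suppose $|v|<\tau$. By Brouwer's theorem, the continuous map sending $u\in K$ to the projection of $u+y-Q_k(u)$ onto $K$ has a fixed point $u_k$. It satisfies

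$$\langle y-Q_k(u_k),u'-u_k\rangle\le0\qquad\text{for all }u'\in K.\tag{A.4}$$

Let $u$ be a cluster point of $(u_k)$. Taking $u'=v$ and using (A.2) gives some $z\in\partial\varphi(u)$ with $\langle y-z,v-u\rangle\le0$. By (A.3), $u=v$. Hence $u_k\to v$, so $u_k$ is eventually interior to $K$, and (A.4) then forces $y=Q_k(u_k)\in Q_k(K)$.

Since $\mathrm U_d(\tau\mathcal S_{d-1})=0$, dominated convergence yields

$$\mathrm P(Q_k(K))=\mathrm U_d\{v:\nabla\varphi(v)\in Q_k(K)\}\longrightarrow\tau.$$

The left side is the coverage probability given $X$ and the sample. By the subsequence criterion it converges to $\tau$ in probability as $n,N\to\infty$. Being bounded, it also converges in $L^1$, and conditioning on $X$ alone preserves this. ∎

### A.2. Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** Subtract constants so that $\chi_k(0)=0$. The $\pi_k$ are tight because their marginals are. By Prokhorov and Arzelà–Ascoli, every subsequence has a further one along which $\pi_k\Rightarrow\pi$ and $\chi_k\to\chi$ locally uniformly.

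By (F2), each $(u,y)\in\operatorname{supp}\pi$ is a limit of points $(u_k,y_k)\in\Gamma_k$ along this subsequence. Passing to the limit in $\chi_k(z)\ge\chi_k(y_k)+\langle u_k,z-y_k\rangle$, for each $z$, shows that $u\in\partial\chi(y)$.

Let $(U,W)\sim\pi$ and $Z=\nabla\varphi(U)$. Then $U\sim\mathrm U_d$, and both $W$ and $Z$ have law $\mathrm P$. With $\psi$ as in (2.1), almost surely

$$\chi(W)-\chi(Z)\le\langle U,W-Z\rangle\le\psi(W)-\psi(Z).\tag{A.5}$$

The first inequality holds because $U\in\partial\chi(W)$. The second holds because $\psi(Z)=\langle U,Z\rangle-\varphi(U)$ and $\psi(W)\ge\langle U,W\rangle-\varphi(U)$.

The bounded function $h=\arctan(\psi-\chi)$ therefore satisfies $h(W)\ge h(Z)$, while $\mathrm Eh(W)=\mathrm Eh(Z)$. So $h(W)=h(Z)$ almost surely, and both inequalities in (A.5) are equalities. The second equality reads $\psi(W)=\langle U,W\rangle-\varphi(U)$. This means that $W\in\partial\varphi(U)$, so $W=Z$ almost surely by (F1).

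Hence $\pi=(\mathrm{Id},\nabla\varphi)\#\mathrm U_d$, and the whole sequence $(\pi_k)$ converges to this measure. Its support contains $(v,\nabla\varphi(v))$ for a.e. $v$, so tracking follows from (F2). ∎

**Proof of Lemma A.2.** For a.e. $v\in\mathbb S_d$, take $(v_k,z_k)\in\Gamma_k$ converging to $(v,\nabla\varphi(v))$. Monotonicity gives

$$\langle y_k,v_k-u_k\rangle\le\langle z_k,v_k-u_k\rangle\longrightarrow\langle\nabla\varphi(v),v-u\rangle.\tag{A.6}$$

If $(y_k)$ were unbounded, then along a subsequence $|y_k|\to\infty$ and $y_k/|y_k|$ would tend to a unit vector $e$. Dividing (A.6) by $|y_k|$ would give $\langle e,v-u\rangle\le0$ for a.e. $v\in\mathbb S_d$. This is impossible because $u$ is an interior point.

Now let $y$ be a cluster point of $(y_k)$, and write $v=u+t$. For almost every $t$ with $u+2t\in\mathbb S_d$, (A.6) and convexity give

$$\langle y,t\rangle\le\langle\nabla\varphi(u+t),t\rangle\le\varphi(u+2t)-\varphi(u+t).$$

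By continuity, the inequality between the outer terms holds for every such $t$. Given $u'\in\mathbb S_d$, sum it over $t=2^{-j}(u'-u)$, $j\ge1$. The right side telescopes, leaving

$$\langle y,u'-u\rangle\le\varphi(u')-\varphi(u).$$

Thus $y\in\partial\varphi(u)$. ∎

### A.3. Measurability

The statement of Theorem 3.2 presupposes that the set in (3.4) is an event. The same two lemmas confirm this.

Choose a potential $\varphi_{\mathrm P}$ for each $\mathrm P$, and let $\mathrm P_k\Rightarrow\mathrm P$. Apply Lemma A.1 with $\chi_k$ the conjugate of $\varphi_{\mathrm P_k}$ and $\pi_k=(\mathrm{Id},\nabla\varphi_{\mathrm P_k})\#\mathrm U_d$. Here $\Gamma_k$ contains the graph of $\partial\varphi_{\mathrm P_k}$. By Lemma A.2 and the compactness of $K$, any points $z_k\in\partial\varphi_{\mathrm P_k}(K)$ satisfy $\operatorname{dist}(z_k,\partial\varphi_{\mathrm P}(K))\to0$. So $(y,\mathrm P)\mapsto\operatorname{dist}(y,\partial\varphi_{\mathrm P}(K))$ is lower semicontinuous, hence Borel.

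By continuity of the estimator,

$$\Delta=\max_{u\in K}\operatorname{dist}\big(Q^{(n)}_{w,\pm}(u|X),\,Q_\pm(K|X)\big)$$

equals the supremum over a countable dense subset of $K$. It is therefore a random variable, and the set in (3.4) is $\{\Delta\ge\epsilon\}$. The same reduction to countable dense sets handles the quantities in Theorem 3.3 and Corollary 3.4.
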